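\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Op}{O_{\prec}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{How many nuisance parameters can a fit constrain?\\ Sharp limits for Poisson likelihoods with linear templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binned likelihood fit may constrain thousands of nuisance parameters, but the formulae used to interpret it assume a fixed number. We study correctly specified Poisson fits whose yields are linear in the parameters, with arbitrary known templates and Gaussian or Poisson auxiliary measurements. Let $\delta$ be the largest relative post-fit uncertainty of a yield and $\kappa$ the effective number of fitted parameters, both computed from the Asimov covariance matrix at the true point. Suppose that $\delta\to0$ and that the numbers of bins and parameters are at most a power of $1/\delta$. We prove that all observed constraints and impacts agree with their Asimov values if $\kappa\le\delta^{-8+\varepsilon}$. If $\kappa\le\delta^{-7+\varepsilon}$, the pull of the parameter of interest is asymptotically a unit Gaussian with an explicit shift, which vanishes when $\kappa=o(\delta^{-6})$. The exponents 8 and 6 are optimal. With exponential interpolation, coverage can already fail at $\kappa\sim\delta^{-2}$. Finally, if the $N$ yields of a linear model are known beforehand within a bounded factor, a split-sample fit is exactly unbiased. It attains the Asimov uncertainty with correct asymptotic coverage for any $\kappa$, provided that $\delta^2\ln N\to0$.
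\end{abstract}

\maketitle

\section{Introduction}

Precision measurements at the Large Hadron Collider rely on binned likelihood fits with one nuisance parameter (NP) for each systematic source. These fits have become very large. The CMS measurement of the $W$ boson mass, for example, has about three thousand bins and a few thousand NPs~\cite{alexe}. Xia~\cite{xia} studied why the data constrain an NP and what determines its impact on the parameter of interest (POI). That work was motivated by the concern that a fit with over-constrained NPs may claim too much precision. Its formulae describe the covariance matrix of an Asimov dataset~\cite{asimov}, which is taken to represent the fit to real data. Later work has clarified how to decompose this matrix~\cite{pinto,desa}.

Two questions come before any such decomposition. Does a fit to fluctuating data have the constraints and impacts that the Asimov fit predicts? Does its interval still cover the true value when many NPs are constrained? The standard asymptotic theory answers neither, because it keeps the number of NPs fixed~\cite{cw}.

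We answer both questions for the likelihood of Ref.~\cite{xia}, in which the yields are linear in the parameters and the templates are known. We assume that the model is correct and that the auxiliary measurements fluctuate together with the data. The templates may be correlated in any way, and individual bins may be almost empty. The answers involve the largest relative post-fit uncertainty $\delta$ of a yield, which must be small, and an effective number of parameters $\kappa$, to which an NP with post-fit uncertainty $\sigma_\alpha$ contributes $1-\sigma_\alpha^2$. For the usual fit, the total numbers of bins and NPs need only be bounded by some power of $1/\delta$.

Table~\ref{tab} lists the results. Its last column specializes them to $n_{\rm tot}$ expected events and comparable relative uncertainties in all bins, so that $\delta^2\asymp\kappa/n_{\rm tot}$.

\begin{table}[h]
\caption{\label{tab}Sufficient conditions for linear models as $\delta\to0$, with any fixed $\varepsilon>0$. The first three rows assume a model of size polynomial in $1/\delta$. The exponents in the first and third rows are optimal. The last row assumes that the $N$ yields are known beforehand within a bounded factor.}
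\begin{ruledtabular}
\begin{tabular}{lll}
Property & Condition & Comparable bins\\ \hline
Usual intervals cover & $\kappa=o(\delta^{-6})$ & $\kappa=o(n_{\rm tot}^{3/4})$\\
Shift-corrected intervals cover & $\kappa\le\delta^{-7+\varepsilon}$ & $\kappa\le n_{\rm tot}^{7/9-\varepsilon}$\\
Constraints and impacts match the Asimov fit & $\kappa\le\delta^{-8+\varepsilon}$ & $\kappa\le n_{\rm tot}^{4/5-\varepsilon}$\\
Split-sample fit covers and matches it & $\delta^2\ln N\to0$ & $\kappa=o(n_{\rm tot}/\ln N)$
\end{tabular}
\end{ruledtabular}
\end{table}

The closest earlier results are in mathematical statistics. For exponential families with $p$ parameters, Portnoy~\cite{portnoy} found the threshold $p\sim n_{\rm tot}^{1/2}$. Lin et al.~\cite{lin} reach $n_{\rm tot}^{2/3}$, up to logarithms, for general estimating equations once the first-order bias is removed. Spokoiny~\cite{spokoiny} reaches the same exponent, in terms of an effective dimension, for log likelihoods whose random part is linear in the parameters. The first-order bias is known to vanish for linear Poisson means~\cite{cm}, but the remainders in these expansions are too large to go beyond $n_{\rm tot}^{2/3}$. Conditions corresponding to $n_{\rm tot}^{3/4}$ are known for corrected estimators when each NP acts on its own block of data~\cite{sartori,hn}. Systematic variations have no such block structure. Specially debiased estimators of smooth functionals can tolerate nearly $n_{\rm tot}$ parameters~\cite{ck}, but they do not describe the usual fit.

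Our proof examines how the fit responds to one additional event. It combines this with a Poincar\'e inequality, as was done for regression in Ref.~\cite{lei}, and borrows its bookkeeping and continuity argument from random matrix theory~\cite{eky}. The step that passes $n_{\rm tot}^{2/3}$ is a bound on the nonlinear response that does not depend on the dimension (Lemma~\ref{lem:schur}).

Section~\ref{sec:simple} treats a single bin. Section~\ref{sec:real} states the general results, which are proved in the appendices. Section~\ref{sec:example} solves three pseudo experiments that show where the usual fit fails, and Section~\ref{sec:summary} is a summary.

\section{\label{sec:simple}A simple model}

Consider one control bin and one NP $\alpha$. We observe a Poisson count $Y$ with mean $n+\sqrt n\,\alpha$ and an independent Gaussian measurement $a$ with mean $\alpha$ and variance one. Let the true value be $\alpha=0$. The information is 2, so the NP is constrained to $\sigma_\alpha^2=1/2$. The likelihood equation is quadratic, with solution
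\begin{equation}\label{eq:f}
\hat\alpha=f(Y,a)=\frac a2+\sqrt{Y+\frac{a^2}{4}}-\sqrt n .
\end{equation}
Put $u=(Y-n+a^2/4)/n\ge-1$. Up to $O(n^{-3})$, its first four moments are $\frac1{4n}$, $\frac1n+\frac3{16n^2}$, $\frac7{4n^2}$ and $\frac3{n^2}$. Also $\E|u|^5=O(n^{-5/2})$. From $\sqrt{1+u}=1+\frac u2-\frac{u^2}8+\frac{u^3}{16}-\frac{5u^4}{128}+O(|u|^5)$ we obtain
\begin{equation}\label{eq:biaslin}
\E\hat\alpha=-\frac{1}{32\,n^{3/2}}+O(n^{-2}),\qquad \Var\hat\alpha=O(1).
\end{equation}
The term of order $n^{-1/2}$ cancels, as it does for the root transformation $\sqrt{Y+1/4}$~\cite{brown}.

Now interpolate exponentially, as is customary for normalization uncertainties~\cite{histfactory}, so that the mean is $ne^{\alpha/\sqrt n}$. At $\alpha=0$ the distribution of the data and the information are unchanged. With $X=(Y-n)/\sqrt n+a$, the likelihood equation becomes $\hat\alpha+\sqrt n(e^{\hat\alpha/\sqrt n}-1)=X$. The inverse of $y\mapsto y+e^y-1$ has a bounded third derivative. Hence $|\hat\alpha|\le|X|$ and
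\begin{equation}\label{eq:biasexp}
\hat\alpha=\frac X2-\frac{X^2}{16\sqrt n}+O\!\left(\frac{|X|^3}{n}\right),\qquad
\E\hat\alpha=-\frac1{8\sqrt n}+O(n^{-1}).
\end{equation}

Either bias is harmless for one NP. When $M$ such NPs affect the POI, however, their biases can add linearly while their uncertainties add in quadrature. This suggests trouble at $M\sim n^3$ in the linear case and at $M\sim n$ in the exponential case. We show next that no arrangement of linear templates is worse, in order of magnitude, than this one.

\section{\label{sec:real}A realistic model}

The likelihood of Ref.~\cite{xia}, with the auxiliary observations written out, is
\begin{equation}\label{eq:xia}
\prod_iP\Big(n_i\,\Big|\,\mu s_i+\gamma_ib_i+\sum_j\alpha_j\Delta_i^j\Big)P(m_i^{\rm obs}|\gamma_im_i)\prod_{j}G(a_j|\alpha_j,1).
\end{equation}
Here $P$ and $G$ are the Poisson and Gaussian distributions, and $s$, $b$ and $\Delta^j$ are the signal, background and variation templates. The $\gamma_i$ describe the statistical uncertainty of the simulated background~\cite{bb,conway}.

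We use only the fact that all the means are affine in the parameters. So let $\theta\in\mathbb R^p$ contain $\mu$, $\alpha_1,\dots,\alpha_M$ and any other parameters, and take
\begin{equation}\label{eq:model}
\mathcal L(\theta)=\prod_{i=1}^NP(Y_i|\lambda_i(\theta))\prod_{j=1}^MG(a_j|\alpha_j,1),
\end{equation}
where each $\lambda_i(\theta)$ is a known affine function with gradient $g_i\ne0$. The index $i$ now runs over all Poisson factors. All $Y_i$ and $a_j$ are drawn independently from this model at a point $\theta_0$ where $\lambda_i\equiv\lambda_i(\theta_0)>0$. The Asimov covariance matrix at $\theta_0$ is
\begin{equation}\label{eq:V}
V=\Big(\sum_i\frac{g_ig_i^T}{\lambda_i}+\sum_je_{\alpha_j}e_{\alpha_j}^T\Big)^{-1},\qquad \sigma^2=V_{\mu\mu},
\end{equation}
where the $e$'s are coordinate vectors. We assume that the inverse exists.

Following Ref.~\cite{xia}, the \emph{constraint} of $\alpha_j$ is $\sigma_{\alpha_j}=V_{\alpha_j\alpha_j}^{1/2}$. The squared \emph{impact} of a set of NPs is the decrease of $\sigma^2$ when they are fixed. By the Schur complement formula, the impact is the maximum of $e_\mu^TVu/(u^TVu)^{1/2}$ over nonzero $u$ supported on that set.

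The relative covariances of the fitted yields are
\begin{equation}
K_{ik}=\frac{g_i^TVg_k}{\lambda_i\lambda_k},\qquad \delta_i=\sqrt{K_{ii}},\qquad \delta=\max_i\delta_i .
\end{equation}
Thus $\delta_i$ is the half-width of the uncertainty band in a post-fit ratio plot. It never exceeds $\lambda_i^{-1/2}$, and it can be small in a nearly empty bin whose yield is determined by other bins. We define
\begin{equation}\label{eq:kappa}
\kappa=\sum_i\lambda_i\delta_i^2=(p-M)+\sum_{j=1}^M(1-\sigma_{\alpha_j}^2),\qquad
\Lambda=\delta^2\Big(\sum_i\lambda_i\delta_i^4\Big)^{1/2}\le\delta^3\sqrt\kappa .
\end{equation}
The second form of $\kappa$ follows from $\operatorname{tr}(VV^{-1})=p$. Each parameter without a Gaussian term counts once, and each $\alpha_j$ counts to the extent that it is over-constrained.

Finally, let $c_i=e_\mu^TVg_i/(\sigma\lambda_i)$ and define the \emph{shift}
\begin{equation}\label{eq:beta}
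\beta=\sum_i\lambda_ic_ih_i,\qquad
h_i=\sum_k\lambda_kK_{ik}^2(K_{kk}+K_{ik})-\sum_{k,l}\lambda_k\lambda_lK_{ik}K_{kl}^2K_{li}-K_{ii}^2 .
\end{equation}
It is computed from the Asimov matrix and the templates alone.

For the fit to data, let $\hat\theta$ maximize $\mathcal L$ over the region of positive yields. Let $\hat V$ be the inverse Hessian of $-\ln\mathcal L$ at $\hat\theta$. The usual intervals are obtained from the Hessian pull and the signed profile likelihood ratio,
\begin{equation}
z_H=\frac{\hat\mu-\mu_0}{\hat V_{\mu\mu}^{1/2}},\qquad
z_L=\operatorname{sign}(\hat\mu-\mu_0)\Big(2\ln\frac{\mathcal L(\hat\theta)}{\sup_{\mu=\mu_0}\mathcal L}\Big)^{1/2}.
\end{equation}
Let $\hat\beta$ be the shift computed with $\hat\theta$ in place of $\theta_0$. We set $z_H=z_L=\hat\beta=0$ if there is no nondegenerate maximum.

\begin{theorem}\label{thm:main}
Fix $L\ge1$ and $0<\varepsilon<1/2$. There is a constant $C=C(L,\varepsilon)$ such that the following holds for every model~\eqref{eq:model} with $\delta\le1/2$ and $N+M\le\delta^{-L}$. Put $\eta=\delta(1+\Lambda)\le\delta+\delta^4\sqrt\kappa$.

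(a) If $\eta\le\delta^{2\varepsilon}$, then with probability at least $1-C\delta^L$ the maximum $\hat\theta$ exists and is unique, and in operator norm
\begin{equation}\label{eq:cov}
\|V^{-1/2}\hat VV^{-1/2}-I\|\le C\delta^{-\varepsilon}\eta .
\end{equation}

(b) We have $|\beta|\le2\Lambda\le2\delta^3\sqrt\kappa$. For $z=z_H$ and for $z=z_L$, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:law}
\sup_x|\Pr(z\le x)-\Phi(x-\beta)|+\sup_x|\Pr(z-\hat\beta\le x)-\Phi(x)|\le C\delta^{1-\varepsilon}(1+\Lambda)^2 .
\end{equation}
\end{theorem}

Part (a) answers the first question. If the left side of Eq.~\eqref{eq:cov} is $\xi\le1/2$, then every observed constraint has relative error at most $\xi$. By the maximum formula above, the impact of every set of NPs is within $3\xi\sigma$ of its Asimov value. These bounds hold simultaneously, and they tend to zero when $\kappa\le\delta^{-8+\varepsilon}$ for some fixed $\varepsilon>0$.

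Part (b) answers the second question. When $\kappa\le\delta^{-7+\varepsilon}$, the interval defined by $|z|\le z_0$ has coverage
\begin{equation}
\Phi(z_0-\beta)-\Phi(-z_0-\beta)+o(1).
\end{equation}
In this range the coverage is asymptotically correct \emph{if and only if} $\beta\to0$, and subtracting $\hat\beta$ always restores it. The condition $\kappa\delta^6\to0$ guarantees $\beta\to0$. In particular, a single NP adds at most one to $\kappa$, however strongly it is over-constrained. Any under-coverage in this range comes from the accumulated bias of very many parameters, while the width of the interval remains correct.

These limits on $\kappa$ belong to the maximum likelihood estimator and can be avoided. The following procedure combines cross-fitting~\cite{schick} and data thinning~\cite{thinning} with an iteration that tightens upper bounds on the yields. Suppose that we know numbers $u_i^0$ and $R$ with
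\begin{equation}\label{eq:prior}
\lambda_i\le u_i^0\le R\lambda_i .
\end{equation}
Choose an integer $J\ge2+\log_4R$ and a number $\nu\ge1$. If the pre-fit yields are right within a factor of two, then $R=4$ and $J=3$ will do.

\begin{enumerate}
\item Assign each event at random to one of $J$ subsamples, giving counts $Y_i^r$. Set $a_j^r=a_j+\sqrt J(w_j^r-\bar w_j)$, where the $w_j^r$ are independent standard normal variables with average $\bar w_j$. The subsamples are independent, $Y_i^r$ is Poisson with mean $\lambda_i/J$, and $a_j^r$ has mean $\alpha_j$ and variance $J$.
\item For positive $u=(u_i)$, let $\theta^r(u)$ minimize $\sum_i(JY_i^r-\lambda_i(\theta))^2/u_i+\sum_j(a_j^r-\alpha_j)^2$ over $\mathbb R^p$. Let $V(u)$ be Eq.~\eqref{eq:V} with $u_i$ in place of $\lambda_i$, and let $\varsigma_i^2=g_i^TV(u)g_i$. An update of $u$ with subsample $r$ is
\begin{equation}\label{eq:update}
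u_i\ \longleftarrow\ \max\{\lambda_i(\theta^r(u)),0\}+\varsigma_i\Big(\sqrt{2J\nu}+J\nu\max_k\frac{\varsigma_k}{u_k}\Big).
\end{equation}
\item For each $r$, start from $u^0$ and update once with each of the other $J-1$ subsamples. Call the result $u^{[r]}$. Report $\tilde\theta=J^{-1}\sum_r\theta^r(u^{[r]})$ and $\tilde V=V(u^{[1]})$.
\end{enumerate}

\begin{theorem}\label{thm:split}
In the model~\eqref{eq:model}, $\E\tilde\theta=\theta_0$. Suppose that Eq.~\eqref{eq:prior} holds and that $\psi\equiv\delta\sqrt{2J\nu}\le1/2$. Then, with probability at least $1-2J^2Ne^{-\nu}$,
\begin{equation}
V\preceq\tilde V\preceq(1+3\psi)^2V
\end{equation}
as quadratic forms. Moreover, with an absolute constant $C$,
\begin{equation}
\sup_x\Big|\Pr\Big(\frac{\tilde\mu-\mu_0}{\tilde V_{\mu\mu}^{1/2}}\le x\Big)-\Phi(x)\Big|\le CJ\psi\sqrt{\ln(1/\psi)}+2J^2Ne^{-\nu}.
\end{equation}
\end{theorem}

Neither $\kappa$ nor $M$ appears here. For fixed $J$, $N\to\infty$ and $\nu=2\ln N$, the errors vanish whenever $\delta^2\ln N\to0$. The reported uncertainty is then asymptotically $\sigma$, which is the Cram\'er--Rao bound.

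\section{\label{sec:example}Three pseudo experiments for illustration}

Take $M$ independent copies of the control bin of Section~\ref{sec:simple}, each with its own NP and Gaussian measurement. Add a signal bin whose background depends on $S=\sqrt{2/M}\sum_j\alpha_j$. We measure all parameters from their true values and consider three models for the yields:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
 & Control bin $j$ & Signal bin & Sideband bin\\ \hline
I & $n+\sqrt n\,\alpha_j$ & $n+\sqrt n(\mu+S)$ & none\\
II & $n+\sqrt n\,\alpha_j$ & $n+\sqrt n(\mu+S)$ & $n+\sqrt n\,S$\\
III & $ne^{\alpha_j/\sqrt n}$ & $\sqrt n\,\mu+ne^{S/\sqrt n}$ & none
\end{tabular}
\end{center}
In each case $\delta^2=1/n$ and $\kappa=M/2+O(1)$. Models I and III generate the same data and have the same Asimov matrix.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $0<w<\infty$.

(i) In model I with $M/n^3\to w$, both $z_H$ and $z_L$ converge in distribution to a unit Gaussian with mean $\sqrt w/32$.

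(ii) In model II with $M/n^4\to w$, let $y\in(0,1)$ solve $y^{-1}-y=\sqrt{2w}/32$. The observed uncertainty of $S$ and the observed total impact of the NPs both converge in probability to $y/\sqrt{1+y^2}$. Their Asimov value is $1/\sqrt2$.

(iii) In model III with $M/n\to w$, both $z_H$ and $z_L$ converge in distribution to a unit Gaussian with mean $\sqrt w/8$.
\end{theorem}

\begin{proof}
(i) In the coordinates $(\mu+S,\alpha)$ the likelihood factorizes. Thus $\sigma^2=2$ and $K$ is diagonal. The signal bin has $K_{ii}=1/n$ and $h_i=0$. Each control bin has $K_{jj}=1/(2n)$, $h_j=-1/(16n^2)$ and $c_j=-1/(2\sqrt{Mn})$. Hence $\beta=\sqrt{M/n^3}/32$, and Theorem~\ref{thm:main} applies. This agrees with the direct calculation in Eq.~\eqref{eq:biaslin}.

(ii) The signal bin is fitted exactly by $\mu$. Let $Y_s$ be the sideband count, and write the fitted sideband yield as $ny'$. The sideband adds $\tau(y')=\sqrt{2n/M}\,(Y_s/(ny')-1)$ to the likelihood equation of each $\alpha_j$, which has the same effect as shifting $a_j$. The likelihood equations are therefore
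\[
\alpha_j=f(Y_j,a_j+\tau(y')),\qquad 1+S/\sqrt n-y'=0 .
\]
Since $M$ is polynomial in $n$, we have $\max_j|Y_j/n-1|\to0$ and $\max_j|a_j|/\sqrt n\to0$ in probability. So $\partial f/\partial a=1/2+o(1)$ uniformly in $j$. By Eq.~\eqref{eq:biaslin} and Chebyshev's inequality, the left side of the second equation converges in probability to $-\sqrt{2w}/32+1/y'-y'$, uniformly on compact subsets of $(0,\infty)$. It therefore has a root that tends to $y$. By concavity this root gives the maximum.

In the coordinates $(\mu+S,\alpha)$ the Hessian is block diagonal, so the total impact equals the uncertainty of $S$. The control bins and Gaussian terms give the information matrix $(2+o(1))I$ for $\alpha$, which corresponds to information $1+o(1)$ on $S$. The sideband adds $y^{-2}+o(1)$ in the observed fit and $1$ in the Asimov fit.

(iii) Write the yield of the signal bin as $ne^{u/\sqrt n}$. In the coordinates $(u,\alpha)$ the log likelihood is concave, and $\mu=0$ is the hyperplane $u=S$. The negative Hessian is diagonal, with entries $e^{u/\sqrt n}$ and $1+e^{\alpha_j/\sqrt n}$. These tend to 1 and 2 uniformly within any bounded distance of the maximum, because $\max_j|\hat\alpha_j|/\sqrt n\to0$ in probability. By Eq.~\eqref{eq:biasexp}, $\hat u$ and $\hat S$ converge to independent unit Gaussians with means $0$ and $-\sqrt{2w}/8$. Consequently both statistics equal $(\hat u-\hat S)/\sqrt2+o(1)$ in probability.
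\end{proof}

Parts (i) and (ii) show that the exponents 6 and 8 cannot be increased. In part (ii) we may rotate the NPs so that $S/\sqrt2$ is one of them. Since $y\to0$ as $w\to\infty$, this NP can appear over-constrained by an arbitrarily large factor relative to the Asimov fit, although the model is exactly correct.

Part (iii) shows that linearity is essential. Reference~\cite{xia} noted that the choice of interpolation affects the constraint of a normalization NP. We now see that it can also change the tolerable number of constrained NPs from order $n^3$ to order $n$. For $n=25$ and $M=1600$, the limiting formulae give a shift of $0.01$ in model I and $1.0$ in model III. A unit shift reduces a nominal coverage of $68\%$ to $48\%$.

\section{\label{sec:summary}Summary}

We have studied correctly specified Poisson fits with known linear templates, small $\delta$ and size polynomial in $1/\delta$. The Asimov constraints and impacts describe the observed fit up to $\kappa=\delta^{-8+\varepsilon}$, and the usual intervals cover as long as $\kappa=o(\delta^{-6})$. Both exponents are optimal. Up to $\kappa=\delta^{-7+\varepsilon}$, Eq.~\eqref{eq:beta} decides whether a given fit covers and supplies the correction. We do not claim that the exponent 7 is optimal. Given rough pre-fit yields, the split-sample fit removes the restriction on $\kappa$.

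The constants $C$ have not been evaluated. Theorems~\ref{thm:main} and~\ref{thm:split} do not cover nonlinear interpolation or products of parameters. They also do not cover statistical noise in the variation templates, which is a separate source of under-coverage~\cite{alexe}.

\appendix

\section{\label{app:A}Response of the fit to one additional event}

In this appendix and the next there are no Gaussian factors. They are restored in Appendix~\ref{app:C}. We fix $0<c\le1$ and assume that $N\le\delta^{-L}$, $\eta\le\delta^c$ and $\delta\le\delta_0(L,c)$.

\subsection{Notation}

Choose coordinates with $\theta_0=0$ and $V=I$, and put $x_i=g_i/\lambda_i$. Then
\[
\lambda_i(\theta)=\lambda_i(1+x_i\cdot\theta),\qquad K_{ik}=x_i\cdot x_k,\qquad \sum_i\lambda_ix_ix_i^T=I,
\]
and $p\le N$. For a sequence $f=(f_i)$ let $\|f\|_\lambda^2=\sum_i\lambda_if_i^2$. We often use
\begin{equation}\label{eq:bessel}
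\|(u\cdot x_i)\|_\lambda=|u|,\qquad \Big|\sum_i\lambda_if_ix_i\Big|\le\|f\|_\lambda .
\end{equation}
Set
\[
A=\sum_i\lambda_i\delta_i^4,\qquad Z=\sum_i(Y_i-\lambda_i)x_i,\qquad W=\sum_i(Y_i-\lambda_i)x_ix_i^T .
\]
With weights $Y_i$ in place of $\lambda_i$, both relations in Eq.~\eqref{eq:bessel} hold as upper bounds with an extra factor $(1+\|W\|)^{1/2}$.

Fix a smooth function $\rho$ that equals $t-\ln(1+t)$ for $|t|\le1/10$ and has $1/2\le\rho''\le2$ and bounded $\rho'''$. Its derivative $\phi=\rho'$ satisfies $\phi(t)=t-t^2+t^3-t^4+O(|t|^5)$. The function
\[
\ell(\theta)=Z\cdot\theta-\sum_iY_i\rho(x_i\cdot\theta)
\]
equals $\ln\mathcal L$, up to a constant, wherever $\max_i|x_i\cdot\theta|\le1/10$. If $\|W\|\le1/2$, then $-\nabla^2\ell\succeq I/4$ and $\ell$ has a unique maximum $\theta^*$. We study
\[
T=\chi(\|W\|)\,\theta^*,
\]
where $\chi$ is 1 on $[0,1/8]$, is 0 on $[1/4,\infty)$ and is linear in between.

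For a function $F$ of the counts, $D_iF$ is its change when $Y_i$ increases by one. We abbreviate
\[
D_i=D_iT,\qquad t_i=x_i\cdot T,\qquad d_i=x_i\cdot D_i,\qquad \phi_i=\phi(t_i+d_i).
\]
A bar denotes a mean and a circle denotes centering, so that $T=\bar T+T^\circ$ and $t_i=\bar t_i+t_i^\circ$. One additional event changes $\nabla\ell(\theta)$ by $x_i(1-\phi(x_i\cdot\theta))$ and $\|W\|$ by at most $\delta_i^2$. Strong concavity gives $|D_i\theta^*|\le C\delta_i(1+|x_i\cdot\theta^*|)$ when $\|W\|\le3/8$. It follows that, for all data,
\begin{equation}\label{eq:crude}
|T|\le4|Z|,\qquad |D_i|\le C\delta_i(1+|Z|).
\end{equation}

For deterministic $a$ we write $X\prec a$, or $X=\Op(a)$, if $(\E|X|^q)^{1/q}\le C\delta^{-\varepsilon}a$ for all $q\ge1$ and $\varepsilon>0$, with $C=C(q,\varepsilon,L,c)$. Such bounds are uniform in the bin indices and in deterministic unit vectors $v$. By H\"older's inequality they can be multiplied. By taking $q$ large, they can be maximized over polynomially many indices. An event is \emph{rare} if its probability is $O(\delta^k)$ for every $k$. If $X\prec a$, then $\{|X|>\delta^{-\varepsilon}a\}$ is rare.

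The matrix Bernstein inequality~\cite{tropp}, applied to binomial approximations of the counts, gives $\Pr(\|W\|>t)\le2p\exp[-t^2/(2\delta^2(1+t/3))]$. Hence $\|W\|\prec\delta$, and the complement of $\Omega=\{\|W\|\le1/16\}$ is rare. On $\Omega$ the cutoff $\chi$ equals one both before and after an event is added.

We may discard rare events in the estimates involving $T$ below, including their expectations. Indeed, divide each quantity by the power of $\delta_i$ in its claimed bound. By Eq.~\eqref{eq:crude} and $\sum_i\lambda_i\delta_i^2=p\le\delta^{-L}$, the result is $\prec\delta^{-k}$ for a fixed $k$. Its restriction to a rare event is then smaller than every power of $\delta$, by the Cauchy--Schwarz inequality.

\subsection{Two lemmas}

We use two standard facts about functions of independent Poisson counts with polynomial growth~\cite{last}, namely the Mecke identity and the Poincar\'e inequality:
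\begin{equation}\label{eq:mecke}
\E[Y_iF]=\lambda_i\E[F+D_iF],\qquad \Var F\le\E\sum_i\lambda_i(D_iF)^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $F$ have polynomial growth and take values in a Euclidean space. If
$X\equiv(\sum_i\lambda_i|D_iF|^2)^{1/2}+\max_i|D_iF|\prec a$, then $|F-\E F|\prec a$.
\end{lemma}

\begin{proof}
Assume $\E F=0$, and let $\|\cdot\|_q$ be the $L^q$ norm. The Poincar\'e inequality gives $\|F\|_2\le\|X\|_2$. For $q\ge4$ apply it to $|F|^{q/2}$, whose increments are at most $C_q(|F|^{q/2-1}|D_iF|+|D_iF|^{q/2})$. This gives
\[
\|F\|_q^q\le\|F\|_{q/2}^q+C_q\big(\|F\|_q^{q-2}\|X\|_q^2+\|X\|_q^q\big).
\]
Young's inequality and induction over $q=4,8,\dots$ give $\|F\|_q\le C_q\|X\|_q$.
\end{proof}

In particular $v\cdot Z\prec1$. For deterministic $f$, let $W_f=\sum_k(Y_k-\lambda_k)f_kx_kx_k^T$. With $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:WZ}
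\|W_f\|_F+|W_fZ|\prec\|(f_k\delta_k^2)\|_\lambda+\max_k|f_k|\delta_k^2 .
\end{equation}
The first term is bounded directly by Lemma~\ref{lem:conc}. For the second, use
\[
\E W_fZ=\sum_k\lambda_kf_k\delta_k^2x_k,\qquad D_i(W_fZ)=W_fx_i+f_ix_i(x_i\cdot Z+\delta_i^2),
\]
together with $\sum_i\lambda_i|W_fx_i|^2=\|W_f\|_F^2$.

For arrays of vectors $P=(P_i)$ and $P'=(P_i')$, and numbers $b_{ki}$, define
\[
\tn P=\sup_{|v|=1}\|(v\cdot P_i)\|_\lambda+\max_i\frac{|P_i|}{\delta_i},\qquad
B_b(P,P')_i=\sum_kY_kb_{ki}(x_k\cdot P_i)(x_k\cdot P_i')\,x_k .
\]
The array $x=(x_i)$ has $\tn x=2$.

\begin{lemma}\label{lem:schur}
On $\Omega$, $\ \tn{B_b(P,P')}\le C\delta^2\,\max_{k,i}|b_{ki}|\,\max_i(|P_i|/\delta_i)\,\tn{P'}$.
\end{lemma}

\begin{proof}
We may assume $|b_{ki}|\le1$ and $|P_i|\le\delta_i$. For a unit vector $v$,
\[
(v\cdot B_b(P,P')_i)^2\le\Big[\sum_kY_k(x_k\cdot P_i)^2\Big]\Big[\sum_kY_k(v\cdot x_k)^2(x_k\cdot P_i')^2\Big].
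\]
The first bracket is at most $2\delta^2$. The second is at most $2\delta^2|P_i'|^2$. Its sum over $i$ with weights $\lambda_i$ is at most $\sum_kY_k(v\cdot x_k)^2\delta_k^2\tn{P'}^2\le2\delta^2\tn{P'}^2$.
\end{proof}

\subsection{Size of the fluctuations}

We start with a rough bound. Since $|\phi(t)-t|\le Ct^2$, on $\Omega$
\[
|T-Z|\le4|\nabla\ell(Z)|\le4|WZ|+C\Big(\sum_iY_i(x_i\cdot Z)^4\Big)^{1/2}.
\]
Lemma~\ref{lem:conc} gives $\max_i|x_i\cdot Z|/\delta_i\prec1$ and $\sum_iY_i\delta_i^4\prec A+\delta^4$. Using also Eq.~\eqref{eq:WZ} and $\delta^3\sqrt A\le\eta\le\delta^c$, we find
\begin{equation}\label{eq:apriori}
|T-Z|\prec\sqrt A+\delta,\qquad \tau\equiv1+\max_i|t_i|\prec\delta^{c-2}.
\end{equation}

Until the last step of Appendix~\ref{app:B} we make the provisional assumption
\begin{equation}\label{eq:boot}
|\bar T|\le3(1+\Lambda),
\end{equation}
which implies $|\bar t_i|\le3\eta$.

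Let $H=\sum_kY_k\phi'(t_k)x_kx_k^T$. Outside $\Omega$ we read $H^{-1}$ as $I$. Subtract the likelihood equations before and after adding an event in bin $i$. On $\Omega$, Taylor's formula gives the exact relation
\begin{equation}\label{eq:D}
HD_i=(1-\phi_i)x_i+B_b(D,D)_i,\qquad b_{ki}=-\int_0^1(1-s)\phi''(t_k+s\,x_k\cdot D_i)\,ds .
\end{equation}
The $b_{ki}$ are bounded, and $|D_i|\le C\delta_i\tau$. Lemma~\ref{lem:schur} therefore yields
\[
\tn D\le C\tau+C\delta^2\tau\tn D .
\]
By Eq.~\eqref{eq:apriori}, $C\delta^2\tau\le1/2$ outside a rare event, and then $\tn D\le2C\tau$.

Suppose now that $\tau\prec a$ with $a\ge1$. Then $\tn D\prec a$, and Lemma~\ref{lem:conc} gives $v\cdot T^\circ\prec a$. Hence $\tau\prec1+\delta a$. Two such steps, starting from $a=\delta^{-2}$, give $\tau\prec1$. Consequently
\begin{equation}\label{eq:size}
\tn D\prec1,\qquad t_i^\circ\prec\delta_i,\qquad d_i\prec\delta_i^2,\qquad \max_i|t_i|\prec\eta .
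\end{equation}
It follows that $\|H-I\|$, $\max_i|\phi_i|$ and $\max_{k,i}|b_{ki}-1|$ are all $\prec\eta$. Put $U=T^\circ-Z$. Equation~\eqref{eq:D} and the two lemmas give
\begin{equation}\label{eq:first}
\tn{D-x}\prec\eta,\qquad v\cdot U\prec\eta .
\end{equation}
Since $B_b(P,P')$ is linear in each of $b$, $P$ and $P'$, a further use of Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:D2}
D_i=(1-\phi_i)H^{-1}x_i+B_1(x,x)_i+r_i,\qquad \tn r\prec\delta^2\eta .
\end{equation}

\section{\label{app:B}Calculation of the shift}

Since $\nabla\ell(T)=0$ on $\Omega$ and $\E Z=0$, the Mecke identity gives
\begin{equation}\label{eq:score}
\sum_i\lambda_ix_i\,\E\phi_i=O(\delta^k)\quad\text{for every }k .
\end{equation}
We will show that $\E\phi_i$ is close to $\bar t_i-h_i$ in the norm $\|\cdot\|_\lambda$. This determines $\bar T$.

Define
\[
\Gamma(u)=\sum_k\lambda_k(u\cdot x_k)x_kx_k^T,\qquad Q(u)=\sum_k\lambda_k\delta_k^2(u\cdot x_k)^2,\qquad \Gamma_i=x_i^T\Gamma(x_i)x_i .
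\]
Note that $\Gamma(u)u'=\Gamma(u')u$. Applying Eq.~\eqref{eq:bessel} to each column gives $\|\Gamma(u)\|_F^2\le Q(u)\le\delta^2|u|^2$. Also $|\Gamma_i|\le\delta^2\delta_i^2$. Therefore
\begin{equation}\label{eq:h}
h_i=Q(x_i)-\|\Gamma(x_i)\|_F^2+\Gamma_i-\delta_i^4,\qquad |h_i|\le2\delta^2\delta_i^2,\qquad \|h\|_\lambda\le2\Lambda .
\end{equation}

For a fixed unit vector $v$ we measure errors by
\[
\omega(v)=\sum_k\lambda_k(v\cdot x_k)^2|\bar t_k|,\qquad \zeta=\delta\eta+\sqrt{\eta\,\omega(v)},\qquad \cE(v)=\delta^2\eta+\omega(v).
\]
They satisfy $\delta^2\le\zeta\le C\eta$ and $\delta\zeta+\zeta^2\le C\cE$. We keep $\omega(v)$ explicit because its total contribution over the directions of the bins is much smaller than the bound $\omega\le3\eta$ would suggest.

\subsection{The inverse Hessian}

By Eqs.~\eqref{eq:size} and~\eqref{eq:first},
\begin{equation}\label{eq:phi}
\phi_k=x_k\cdot Z+\Op(\delta\eta+|\bar t_k|),\qquad \phi'(t_k)=1-2x_k\cdot Z+\Op(\delta\eta+|\bar t_k|).
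\end{equation}
Any remainders $f_k\prec\delta\eta+|\bar t_k|$ satisfy
\begin{equation}\label{eq:rem}
\sum_k(\lambda_k+Y_k)(v\cdot x_k)^2f_k^2\prec\zeta^2 .
\end{equation}
Indeed, $\sum_kY_k(v\cdot x_k)^2\bar t_k^{\,2}$ has mean at most $3\eta\omega$, and by Lemma~\ref{lem:conc} its fluctuation is $\prec\delta\eta\sqrt{\eta\omega}+\delta^2\eta^2$.

Let $G=W-2\Gamma(Z)$, so that $\|G\|\prec\delta$. Let $\Psi=\sum_k\lambda_k\phi_k(v\cdot x_k)x_k$. Equations~\eqref{eq:phi} and~\eqref{eq:rem}, together with Eq.~\eqref{eq:WZ} for $f_k=v\cdot x_k$, give
\begin{equation}\label{eq:Hv}
(H-I)v=Gv+\Op(\zeta),\qquad H^{-1}v=v-Gv+\Op(\zeta),\qquad \Psi=\Gamma(v)Z+\Op(\zeta).
\end{equation}
The vector $Gv=\sum_k(Y_k-\lambda_k)[(v\cdot x_k)x_k-2\Gamma(v)x_k]$ is linear in the counts. Its second moments are exactly
\begin{equation}\label{eq:Gmom}
\E|Gv|^2=Q(v),\qquad \E[(u\cdot Z)G]=-\Gamma(u),\qquad \E[Gv\cdot\Gamma(v)Z]=-\|\Gamma(v)\|_F^2 .
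\end{equation}

By Eq.~\eqref{eq:first}, both $\E d_k$ and $\E(t_k^\circ)^2$ equal $\delta_k^2+\Op(\delta^2\eta)$. Expanding $\phi$ and $\phi'$ to second order gives
\begin{equation}\label{eq:Ephi}
\E\phi_k\prec\delta^2\eta+|\bar t_k|,\qquad \E\phi'(t_k+d_k)=1+\delta_k^2+\Op(\delta^2\eta+|\bar t_k|).
\end{equation}
Thus $\E\,v\cdot\Psi\prec\cE$. By the Mecke identity, $\E\,v^T(H-I)v=Q(v)+\Op(\cE)$. Now use
\[
H^{-1}=I-(H-I)+(H-I)H^{-1}(H-I).
\]
The last term contributes $|Gv|^2+\Op(\cE)$ to $v^TH^{-1}v$. The two terms $Q(v)$ cancel in the mean, leaving
\begin{equation}\label{eq:EH}
\E\,v^TH^{-1}v=1+\Op(\cE).
\end{equation}

\subsection{Variance and third moment}

We have $\E\,v\cdot B_1(x,x)_i=x_i^T\Gamma(v)x_i$. The Mecke identity and Eq.~\eqref{eq:D2} therefore give
\begin{align*}
\Cov(v\cdot Z,v\cdot T)&=\sum_i\lambda_i(v\cdot x_i)\,\E\,v\cdot D_i\\
&=\E\,v^TH^{-1}v-\E[H^{-1}v\cdot\Psi]+\|\Gamma(v)\|_F^2+\Op(\delta^2\eta).
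\end{align*}
Write $H^{-1}v\cdot\Psi=v\cdot\Psi+(H^{-1}v-v)\cdot\Psi$. By Eqs.~\eqref{eq:Hv}--\eqref{eq:Ephi}, its mean is $\|\Gamma(v)\|_F^2+\Op(\cE)$. Together with Eq.~\eqref{eq:EH}, this shows that
\begin{equation}\label{eq:covZU}
\Cov(v\cdot Z,v\cdot U)\prec\cE .
\end{equation}

Next we compare $v\cdot U$ with the quadratic form
\[
F=Z^T\Gamma(v)Z-v^TWZ=\sum_{k,l}q_{kl}(Y_k-\lambda_k)(Y_l-\lambda_l),
\]
where $q_{kl}=x_k^T\Gamma(v)x_l-\frac12(v\cdot x_k+v\cdot x_l)K_{kl}$. Its increments are
\[
D_iF=-Gv\cdot x_i-(v\cdot x_i)(x_i\cdot Z)+q_{ii},\qquad \|(q_{ii})\|_\lambda\le2\delta^2 .
\]
By Eqs.~\eqref{eq:D2} and~\eqref{eq:phi}--\eqref{eq:Hv}, the sequence $D_i(v\cdot U-F)$ has $\lambda$-norm $\prec\zeta$. Its entries are $\prec\delta\eta$, by Eq.~\eqref{eq:first} and $D_iF\prec\delta^2$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:UF}
v\cdot U=F^\circ+\Op(\zeta),\qquad F^\circ\prec\delta .
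\end{equation}

Two quadratic forms in the centered counts, with symmetric coefficients $q$ and $q'$, have covariance $2\sum_{k,l}\lambda_k\lambda_lq_{kl}q_{kl}'+\sum_k\lambda_kq_{kk}q_{kk}'$. Using $\sum_k\lambda_kx_kx_k^T=I$, we find
\[
2\sum_{k,l}\lambda_k\lambda_lq_{kl}^2=Q(v)-\|\Gamma(v)\|_F^2,\qquad \sum_{k,l}\lambda_k\lambda_lq_{kl}(v\cdot x_k)(v\cdot x_l)=0 .
\]
So $\Var F=Q(v)-\|\Gamma(v)\|_F^2+O(\delta^4)$ and $\Cov((v\cdot Z)^2,F)=O(\delta^3)$. Since $T^\circ=Z+U$, Eqs.~\eqref{eq:covZU} and~\eqref{eq:UF} yield
\begin{equation}\label{eq:mom}
\E(v\cdot T^\circ)^2=1+Q(v)-\|\Gamma(v)\|_F^2+\Op(\cE),\qquad \E(v\cdot T^\circ)^3=v^T\Gamma(v)v+\Op(\zeta).
\end{equation}

\subsection{The mean}

Now take $v=v_i\equiv x_i/\delta_i$. Equation~\eqref{eq:D2} becomes
\[
d_i/\delta_i^2=(1-\phi_i)\,v^TH^{-1}v+v\cdot B_1(x,x)_i/\delta_i+\Op(\delta^2\eta).
\]
The middle term has mean $\Gamma_i/\delta_i^2$. By Eq.~\eqref{eq:phi} and Eqs.~\eqref{eq:Hv}--\eqref{eq:Ephi},
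\[
\E[\phi_i\,v^TH^{-1}v]=\E\phi_i+\E[\phi_i(v^TH^{-1}v-1)]=\Gamma_i/\delta_i^2+\Op(\cE+|\bar t_i|).
\]
These two contributions cancel, so Eq.~\eqref{eq:EH} determines $\E d_i$. The same formula also gives
\[
d_i/\delta_i^2=1-v^TGv-x_i\cdot Z+\Op(\zeta+|\bar t_i|).
\]
Multiplying by the centered variable $t_i^\circ=x_i\cdot Z+\Op(\delta\eta)$ and using Eq.~\eqref{eq:Gmom} determines $\E\,t_i^\circ d_i$.

We collect these results with those from Eqs.~\eqref{eq:mom} and~\eqref{eq:first}. Up to errors $\Op(\delta_i^2(\cE(v_i)+|\bar t_i|))$,
\begin{align*}
\E d_i&=\delta_i^2, & \E\,t_i^\circ d_i&=\Gamma_i-\delta_i^4,\\
\E(t_i^\circ)^2&=\delta_i^2+Q(x_i)-\|\Gamma(x_i)\|_F^2, & \E(t_i^\circ)^3&=\Gamma_i,\\
\E d_i^2&=\E(t_i^\circ)^2d_i=\delta_i^4, & \E(t_i^\circ)^4&=3\delta_i^4 .
\end{align*}
Insert them in the expansion
\[
\phi(t_i^\circ+d_i)=t_i^\circ+d_i-(t_i^\circ+d_i)^2+(t_i^\circ)^3+3(t_i^\circ)^2d_i-(t_i^\circ)^4+\Op(\delta_i^5).
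\]
The main terms of the mean add up to $-h_i$. Moreover $\phi_i-\phi(t_i^\circ+d_i)=\bar t_i(1+\Op(\eta))$. Therefore
\begin{equation}\label{eq:key}
\E\phi_i=\bar t_i-h_i+\Op\Big(\delta_i^2\delta^2\eta+\sum_k\lambda_kK_{ik}^2|\bar t_k|+\eta|\bar t_i|\Big).
\end{equation}

The first and third error terms have $\lambda$-norms $\eta\Lambda$ and $\eta|\bar T|$. Since $\sum_k\lambda_kK_{ik}^2=\delta_i^2$, the square of the second is at most $\delta^2\sum_k\lambda_kK_{ik}^2\bar t_k^{\,2}$. Its $\lambda$-norm is thus at most $\delta^2|\bar T|$. We substitute Eq.~\eqref{eq:key} in Eq.~\eqref{eq:score} and use $\sum_i\lambda_i\bar t_ix_i=\bar T$ to obtain
\begin{equation}\label{eq:mean}
\Big|\bar T-\sum_i\lambda_ih_ix_i\Big|\prec\eta(1+\Lambda).
\end{equation}

\subsection{Removing the provisional assumption}

By Eqs.~\eqref{eq:h} and~\eqref{eq:mean} and $\eta\le\delta^c$, the assumption~\eqref{eq:boot} implies the stronger bound $|\bar T|\le\frac52(1+\Lambda)$, provided $\delta_0$ is small enough.

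Now increase the luminosity, replacing $(\lambda_i,x_i)$ by $(\lambda_i/s,\sqrt s\,x_i)$ for $0<s\le1$. This replaces $\delta$, $A$ and $\Lambda$ by $\sqrt s\,\delta$, $sA$ and $s^{3/2}\Lambda$, and preserves the standing hypotheses. The ratio $|\bar T|/(1+\Lambda)$ is continuous in $s$, by dominated convergence and Eq.~\eqref{eq:crude}. It tends to zero as $s\to0$ by Eq.~\eqref{eq:apriori}, which was proved without the assumption. It never lies in $(5/2,3]$, so it is at most $5/2$ at $s=1$.

Thus Eq.~\eqref{eq:boot} holds, and we have proved unconditionally that
\begin{equation}\label{eq:result}
\|W\|\prec\delta,\qquad \max_i|t_i|\prec\eta,\qquad v\cdot T-v\cdot Z-\sum_i\lambda_i(v\cdot x_i)h_i\prec\eta(1+\Lambda).
\end{equation}

\section{\label{app:C}Proof of Theorem~\ref{thm:main}}

\emph{Gaussian factors.} In the normalized coordinates, write the deviation of $\alpha_j$ from its true value as $y_j\cdot\theta$. Then $\sum_i\lambda_ix_ix_i^T+\sum_jy_jy_j^T=I$. The Gaussian factors add $\sum_j\xi_jy_j$ to $Z$, with independent standard normal $\xi_j$, and add the term $-\frac12\sum_j(y_j\cdot\theta)^2$ to $\ell$. We define $W$ and $T$ as before.

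Replace the $j$-th Gaussian factor by a Poisson count with mean $m(1+y_j\cdot\theta/\sqrt m)$. This leaves the information matrix unchanged. For large $m$ it also leaves $\delta$ unchanged, and as $m\to\infty$ the quantities $\Lambda$ and $\sum_i\lambda_ih_ix_i$ converge to those of the original model. Couple the new counts so that their standardized values converge almost surely to the $\xi_j$. Then $Z$ and $W$ converge, and $\ell$ converges locally uniformly. By strong concavity, $T$ converges too. No constant above depends on the size of the means, so Fatou's lemma extends Eq.~\eqref{eq:result} to the general model. The bound~\eqref{eq:h} extends as well.

Choose the unit vector $v$ with $\mu-\mu_0=\sigma\,v\cdot\theta$. Then $c_i=v\cdot x_i$, the sum in Eq.~\eqref{eq:result} is $\beta$, and $|\beta|\le\|h\|_\lambda\le2\Lambda$.

\emph{The covariance matrix.} By enlarging $C$ we may assume that $\delta$ is small. We may also assume $\eta\le\delta^\varepsilon$, since otherwise (a) does not apply and Eq.~\eqref{eq:law} is trivial. Put $\eta'=\delta^{-\varepsilon/3}\eta$, which is small. Outside a rare event,
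\[
\|W\|+\max_i|t_i|\le\eta',\qquad |v\cdot Z|\le\delta^{-\varepsilon/3},\qquad |v\cdot T-v\cdot Z-\beta|\le\eta'(1+\Lambda).
\]
In particular $|v\cdot T|\le C\delta^{-\varepsilon/3}(1+\Lambda)$. On the ball of radius $1+|v\cdot T|$ around $T$ we therefore have $\max_i|x_i\cdot\theta|\le C\eta'$. On this ball $\ell$ is the true log likelihood, and its negative Hessian is $I+O(\eta')$. Since $\ln\mathcal L$ is concave, $T$ is its unique maximum $\hat\theta$. This proves (a).

\emph{The pulls.} It follows at once that $z_H=(v\cdot T)(1+O(\eta'))$. On the sphere of radius $|v\cdot T|$ around $T$, the log likelihood is below its maximum by $\frac12(v\cdot T)^2(1+O(\eta'))$. The hyperplane $v\cdot\theta=0$ is tangent to this sphere, and the log likelihood decreases along rays from $T$. Hence also $z_L=(v\cdot T)(1+O(\eta'))$. For both statistics, outside a rare event,
\begin{equation}\label{eq:z}
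z=v\cdot Z+\beta+O(\delta^{1-\varepsilon}(1+\Lambda)^2).
\end{equation}
The variable $v\cdot Z$ has variance one and is a sum of arbitrarily many independent identically distributed pieces. By the Berry--Esseen theorem, its distribution function differs from $\Phi$ by at most $C\sum_i\lambda_i|v\cdot x_i|^3\le C\delta$. This bounds the first term in Eq.~\eqref{eq:law}.

\emph{The estimated shift.} At $\hat\theta$ the yields are $\lambda_i(1+t_i)$, and the Asimov covariance matrix is $V'=I+O(\eta')$. Thus $K_{ik}'=x_i^TV'x_k/[(1+t_i)(1+t_k)]$. The $i$-th row of $K'-K$ has $\lambda$-norm $O(\eta'\delta_i)$ and entries $O(\eta'\delta\delta_i)$. The single sum and the last term of $h_i$ therefore change by $O(\eta'\delta^2\delta_i^2)$.

The symmetric kernels $K_{kl}^2$ and $|K_{kl}'^2-K_{kl}^2|$ have $\lambda$-weighted row sums at most $\delta^2$ and $C\eta'\delta^2$. These sums bound their operator norms with respect to $\|\cdot\|_\lambda$, so the double sum also changes by $O(\eta'\delta^2\delta_i^2)$. Finally, $(c_i)$ changes by $O(\eta')$ in $\lambda$-norm. Hence $|\hat\beta-\beta|\le C\eta'\Lambda$. With Eq.~\eqref{eq:z}, this bounds the second term in Eq.~\eqref{eq:law}. \qed

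\section{Proof of Theorem~\ref{thm:split}}

For fixed $u$, the estimator $\theta^r(u)$ is unbiased, and $u^{[r]}$ is independent of subsample $r$. By the Cauchy--Binet formula, a weighted least squares solution is a convex combination of the solutions of its nonsingular $p\times p$ subsystems. So $|\theta^r(u)|$ has an integrable bound that does not depend on $u$. Hence $\E\tilde\theta=\theta_0$.

We use Bernstein's inequality in the following form. Let $X$ be a centered linear combination of independent Poisson and Gaussian variables, with variance at most $s^2$ and Poisson coefficients at most $m$ in absolute value. Then $\Pr(|X|>s\sqrt{2\nu}+m\nu)\le2e^{-\nu}$ for all $\nu>0$.

Suppose that $\lambda_i\le u_i\le R'\lambda_i$ before an update. Then $V\preceq V(u)\preceq R'V$, so $\varsigma_i\le\sqrt{R'}\,\delta\lambda_i$ and $\varsigma_k/u_k\le\sqrt{R'}\,\delta$. Given the subsamples already used, $\lambda_i(\theta^r(u))$ has mean $\lambda_i$ and variance at most $J\varsigma_i^2$. The coefficient of $Y_k^r$ in it is $Jg_i^TV(u)g_k/u_k$, which is at most $J\varsigma_i\varsigma_k/u_k$ in absolute value. Except with probability $2Ne^{-\nu}$, the error in every bin is therefore at most the margin added in Eq.~\eqref{eq:update}.

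This margin is at most $\lambda_i(\psi\sqrt{R'}+\psi^2R'/2)$. After the update we thus have
\[
\lambda_i\le u_i\le(1+\psi\sqrt{R'})^2\lambda_i .
\]
Recall that $\psi\le1/2$ and $\sqrt R\le2^{J-2}$. After $J-1$ updates we can take
\[
\sqrt{R'}\le(1-\psi)^{-1}+\psi^{J-1}\sqrt R\le1+3\psi .
\]
A union bound over all updates shows that $\lambda_i\le u_i^{[r]}\le(1+3\psi)^2\lambda_i$ for all $i$ and $r$, except with probability $2J^2Ne^{-\nu}$. This proves the statement on $\tilde V$.

For such weights, use the normalized coordinates of Appendix~\ref{app:C}. Then $V(u)=I+O(\psi)$ and $\lambda_k/u_k=1+O(\psi)$. Given $u^{[r]}$, the centered variable $v\cdot(\theta^r(u^{[r]})-\theta^r(\lambda))$ therefore has variance $O(J\psi^2)$ and Poisson coefficients $O(J\psi\delta)$. Apply Bernstein's inequality with $\ln(1/\psi)$ in place of $\nu$, and use $\delta\le\psi$. All $J$ differences are $O(J\psi\sqrt{\ln(1/\psi)})$, except with a further probability $2J\psi$.

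The average of $v\cdot\theta^r(\lambda)$ over $r$ is exactly $v\cdot Z$. Outside the exceptional events we conclude that
\[
\frac{\tilde\mu-\mu_0}{\sigma}=v\cdot Z+O\big(J\psi\sqrt{\ln(1/\psi)}\big),\qquad 1\le\frac{\tilde V_{\mu\mu}^{1/2}}{\sigma}\le1+3\psi .
\]
The Berry--Esseen bound for $v\cdot Z$ and the inequality $\sup_x|\Phi((1+3\psi)x)-\Phi(x)|\le C\psi$ complete the proof. \qed

\end{document}
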